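# Augmentation Entropy: The Number of Parameters Needed to Interpolate Augmented Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a model class must be to interpolate noisy labels under data augmentation. We study chains of $T$ random transformations, drawn from a finite symmetric set that preserves the input distribution and need not be a group. For $n$ examples with noise level $\eta$, the smallest class reaching augmented loss $\epsilon$ has log-cardinality $((\eta-\epsilon)\kappa+o(1))\,nT$ in the ergodic case. A similar formula covers every atomless invariant distribution. The constant $\kappa$ is the slowest rate at which a fine hash of the input can lose information along the chain.

On the optimal classes we construct, the PAC-Chernoff bound of Masegosa and Ortega (2025) certifies at most two bits per example. It can therefore be improved by a factor of order $T$ when $\kappa>0$. When $\kappa=0$, augmentation has no asymptotic cost, and this holds for all invariant distributions exactly when the transformations generate an amenable group. We also identify $\kappa$ for white-noise images and for shears. For shears, zero loss needs five times as many parameters as arbitrarily small loss.

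## 1. Introduction

A model class $\Theta$ with $p$ parameters, each taking $k$ values, has at most $k^p$ members. Masegosa and Ortega (2025, Theorem 8.1) derive a lower bound on $p$ from their PAC-Chernoff bound. With probability $1-\delta$, every $f\in\Theta$ with training loss at most $\epsilon$ satisfies

$$p\ln k\;\ge\; n\,\mathcal I_f(L^\star-\epsilon)+\ln\delta. \tag{1}$$

Here $L^\star>\epsilon$ is the best expected loss in the class, and $\mathcal I_f(a)=\sup_{\lambda>0}\{\lambda a-\ln\mathbb E e^{\lambda(L(f)-\ell)}\}$ is the rate function of the loss $\ell$ of $f$.

They model augmentation as a chain $g_T\circ\cdots\circ g_1$ of random transformations, and point out that common transformations do not form a group. Averaging the loss over transformations raises the rate function. From this and (1) they infer that interpolating augmented data calls for additional parameters.

That argument does not say how many. One example can have exponentially many augmented copies, so the cost per example could be anything from constant to exponential in $T$.

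### 1.1 Our Contribution

We find the cost by proving a lower bound for all finite model classes and constructing classes that match it.

- **The exact rate.** Theorem 4.1 gives the limit of $\ln|\Theta|/(nT)$ for the smallest interpolating class, in terms of a quantity we call the *augmentation entropy*. Corollary 4.2 shows that (1) can miss this rate by a factor of order $T$.
- **A dichotomy.** Theorem 5.1 shows that augmentation either has no asymptotic cost for any $T$, or has a cost linear in $T$ at small loss.
- **Which transformations cost parameters.** Theorem 6.1 and Corollary 6.2 show that white noise is the worst input distribution, and that the worst-case cost vanishes exactly for amenable groups. Theorem 6.3 gives explicit constants for shears.

All proofs are in Appendix A.

## 2. Preliminaries

Logarithms are natural. We write $MI$ for mutual information and $H$ for Shannon entropy. For a number $a$, $H(a)$ is the binary entropy.

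**Assumption 1.** The input space $(\mathcal X,\nu)$ is an atomless standard probability space. The set $G$ is a finite set of $\nu$-preserving bijections that contains the identity and is closed under inverses. The distribution $h$ has support $G$ and satisfies $h(g)=h(g^{-1})$. Labels are $y=f^\star(x)\oplus\xi$, where $f^\star:\mathcal X\to\{0,1\}$ is $G$-invariant and $\xi$ is an independent Bernoulli$(\eta)$ variable with $0<\eta\le 1/2$.

Let $\Gamma$ be the group generated by $G$. For independent $g_t\sim h$, let $h_T$ be the law of $g_T\circ\cdots\circ g_1$, with support $G^T$. The chain $X_0\sim\nu$, $X_t=g_tX_{t-1}$ has the self-adjoint transition operator $Pf(x)=\mathbb E_{g\sim h}f(gx)$.

A model is a measurable function $f:\mathcal X\to[0,1]$, the probability of predicting 1. Its augmented loss is

$$\ell_T(y,x,f)=\mathbb E_{g\sim h_T}|y-f(gx)|.$$

It is an *$\epsilon$-interpolator* of an i.i.d. sample of size $n$ if its average augmented loss on the sample is at most $\epsilon$. We study

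$$b_T(n,\epsilon)=\frac1n\min\Big\{\ln|\Theta| \;:\; \mathbb P(\Theta\text{ contains an $\epsilon$-interpolator})\ge\tfrac12\Big\}.$$

The class may depend on everything except the sample. The least number of $k$-valued parameters that any architecture needs is thus $\lceil n\,b_T(n,\epsilon)/\ln k\rceil$.

The distribution $\nu$ is *ergodic* if every $G$-invariant set has measure 0 or 1. Put $\partial A=\sum_{g\in G}\nu(A\triangle gA)$. Then $\nu$ is *strongly ergodic* if $\partial A_j\to0$ implies $\nu(A_j)(1-\nu(A_j))\to0$ (Schmidt, 1981).

## 3. The Augmentation Entropy

To memorize an example, a model has to store something that lets it recognize the augmented copies. We measure how well a stored hash can survive the transformations.

**Definition 3.1.** A *$\sigma$-fingerprint* is a finite family of functions $u_1,\dots,u_r\ge0$ with $\sum_iu_i=1$ and $\nu(u_i>0)\le\sigma$. Let $U=i$ with probability $u_i(X_0)$, independently of the transformations. Define

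$$e_T(\sigma)=\inf_{u}\big[MI(U;X_0)-MI(U;X_T)\big],\qquad e_T=\lim_{\sigma\downarrow0}e_T(\sigma),\qquad \kappa(\nu)=\lim_{T\to\infty}\frac{e_T}{T},$$

where the infimum is over $\sigma$-fingerprints. We call $\kappa(\nu)$ the *augmentation entropy*.

There is a discrete counterpart. If $\Gamma$ permutes a countable set $V$, let

$$d_T(V)=\inf_\mu\big[H(h_T*\mu)-H(\mu)\big],\qquad \kappa_V=\lim_{T\to\infty}\frac{d_T(V)}T.$$

Here $\mu$ ranges over finitely supported distributions on $V$, and $h_T*\mu$ is the law of $gv$ for independent $g\sim h_T$ and $v\sim\mu$. Finally, let $\mathfrak h=\lim_T H(h_T)/T$ be the Avez entropy of the random walk (see Kaimanovich and Vershik, 1983).

**Proposition 3.2.** *The limits defining $\kappa(\nu)$ and $\kappa_V$ exist and equal the suprema over $T\ge1$. With $\Gamma$ acting on itself by left multiplication,*

$$0\le\kappa(\nu)\le\kappa_\Gamma\le\mathfrak h\le\ln|G|.$$

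If $\nu$ is not ergodic, different regions can have different entropies. Let $Z_1,Z_2,\dots$ be the ergodic components of positive measure, that is, the atoms of the invariant $\sigma$-field. Let $Z_0$ be the rest of $\mathcal X$. Set $\kappa(x)=\kappa(\nu(\cdot\mid Z_j))$ on $Z_j$ for $j\ge1$, and $\kappa(x)=0$ on $Z_0$.

## 4. The Augmentation Entropy Determines the Size of Interpolators

> **Open Question 1.** How many parameters are needed to interpolate under a chain of $T$ transformations?

**Theorem 4.1.** *Under Assumption 1, for every $0<\epsilon<\eta$,*

$$\lim_{n,T\to\infty}\frac{b_T(n,\epsilon)}{T}=c(\epsilon):=\min\Big\{\int\kappa(x)\phi(x)\,d\nu \;:\; 0\le\phi\le\eta,\ \int\phi\,d\nu\ge\eta-\epsilon\Big\}.$$

*In particular, if $\kappa(x)$ is a constant $\kappa$, the limit is $(\eta-\epsilon)\kappa$.*

No relation between $n$ and $T$ is required. The proof also shows that the threshold is sharp. Below it, every class succeeds with probability tending to 0. Above it, some class succeeds with probability tending to 1.

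To reach loss $\epsilon$, a model must memorize about $(\eta-\epsilon)n$ corrupted labels. The theorem says that a label at $x$ costs $\kappa(x)T$ nats, and that an optimal class memorizes the cheapest labels first.

The main step is Lemma A.2. It turns the average information loss in Definition 3.1 into exponential expansion of every small set. This expansion gives the lower bound. It also forces the information loss of a nearly optimal fingerprint to concentrate, and the matching construction rests on that concentration.

**Corollary 4.2.** *The classes attaining Theorem 4.1 can be chosen so that $L^\star=\eta$ and every member satisfies $\mathcal I_f(L^\star-\epsilon)\le\ln4$.*

On these classes (1) demands at most $n\ln 4$ nats, although every class needs $(c(\epsilon)-o(1))nT$.

The cost remains at most linear if we drop the invariance of $\nu$.

**Proposition 4.3.** *If Assumption 1 holds except that $G$ need not preserve $\nu$, then $\limsup_{n,T\to\infty}b_T(n,\epsilon)/T\le(\eta-\epsilon)\mathfrak h$ for $0<\epsilon<\eta$.*

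> **Each transformation in the chain costs $\kappa$ nats per memorized label. No lower bound valid for all model classes can give more.**

## 5. When Augmentation Is Free

Theorem 4.1 leaves room for costs such as $\ln T$ or $\sqrt T$ when the entropy vanishes.

> **Open Question 2.** Does augmentation always increase the number of parameters needed?

**Theorem 5.1.** *Under Assumption 1, the following are equivalent.*

1. *$\kappa(x)=0$ almost everywhere.*
2. *None of the components $Z_1,Z_2,\dots$ is strongly ergodic.*
3. *For every $T\ge0$ and $0<\epsilon<\eta$, $\ \lim_{n\to\infty}b_T(n,\epsilon)=H(\eta)-H(\epsilon)$.*

*If they fail, then $c(\epsilon)>0$ for all $\epsilon<\eta\,\nu(\kappa>0)$.*

The value in item 3 is the rate–distortion function of the label noise. It is the cost with no augmentation, and it is below one bit per example. When the three conditions hold, we call augmentation *free*.

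> **Augmentation is either free for chains of every length, or its cost at small loss grows linearly with the length.**

## 6. Which Transformations Require Over-Parameterization

### 6.1 White-Noise Images

Let $\Gamma$ permute a countable set $V$ of pixels. A white-noise image $x\in[0,1]^V$ has independent uniform pixels, and $(gx)_{gv}=x_v$. This distribution is ergodic when all orbits in $V$ are infinite.

**Theorem 6.1.** *For white-noise images, $\kappa(\nu)=\kappa_V$.*

A model may combine any number of pixels, yet the cost depends only on the motion of one pixel. Taking $V=\Gamma$ attains the bound $\kappa_\Gamma$ of Proposition 3.2.

**Corollary 6.2.** *For an infinite group $\Gamma$, the largest augmentation entropy among its atomless ergodic actions is $\kappa_\Gamma$. Augmentation is free for every action satisfying Assumption 1 if and only if $\Gamma$ is amenable.*

Translations, rotations, reflections and rescalings of the plane generate a solvable group, which is amenable. Any finite symmetric selection of them is therefore free under Assumption 1, whether or not it is closed under composition.

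### 6.2 Shears and Perfect Interpolation

Let $G$ consist of the identity, the shears $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$, and their inverses. Let $h$ be uniform on $G$.

**Theorem 6.3.** *The augmentation entropy is $\frac25\ln3$, both for uniform inputs on $\mathbb R^2/\mathbb Z^2$ and for white-noise images on $\mathbb Z^2\setminus\{0\}$. For uniform inputs on $\mathbb R^2/\mathbb Z^2$,*

$$\lim_{n,T\to\infty}\frac{b_T(n,\epsilon)}T=\begin{cases}\frac25(\eta-\epsilon)\ln3,&0<\epsilon<\eta,\\[2pt] 2\eta\ln3,&\epsilon=0.\end{cases}$$

> **Shears force over-parameterization already in two dimensions, and zero loss costs five times as much as arbitrarily small loss.**

## 7. Related Work

The closest lower bounds are (1) and the law of robustness of Bubeck and Sellke (2023), which concerns Lipschitz models. The last step of our lower bound follows Bubeck and Sellke in centering each model before a union bound. Brown et al. (2021) and Feldman et al. (2025) bound memorization through strong data processing inequalities, where information contracts by a factor. In our setting the relevant loss is additive.

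Theoretical work on augmentation has mostly addressed statistical error (Chen et al., 2020; Shao et al., 2022; Tahmasebi et al., 2026). Farrell et al. (2022) compute the capacity of group-invariant linear readouts. Anagnostidis et al. (2023) study experimentally how augmentation strains the capacity to fit random labels. We know of no earlier matching bounds over all model classes for chains of transformations.

Our construction is a variant of hashed membership testing (Carter et al., 1978; see Goswami et al., 2017, for queries near a stored point). Its rounding step is the correlated sampling of Kleinberg and Tardos (2002). The link between entropy and $L^q$ norms near $q=1$ is classical (Ahlswede and Gács, 1976). The partitions in Lemma A.1(a) go back to Jones and Schmidt (1987).

Quantities related to $\kappa_\Gamma$ include the minimal entropy number of Sayag and Shalom (2022) and the convolution entropy of Anderson-Sackaney et al. (2024). The latter authors show that convolution entropy equals Avez entropy for groups with rapid decay, and our computation for shears uses the same property. Csóka et al. (2020) transfer expansion to functions of independent variables by revealing the variables gradually. Our proof of Theorem 6.1 uses a continuous-time form of that idea.

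## 8. Conclusions and Limitations

Under Assumption 1, augmentation forces over-parameterization at small loss exactly when the data have a strongly ergodic component of positive measure. The number of bits needed is then of order $nT$, and the augmentation entropy gives the constant.

### 8.1 Discussion of Limitations

The lower bound assumes finitely many invertible transformations and an atomless invariant distribution. It does not cover lossy operations such as masking, and the image examples use an infinite grid. Theorem 4.1 gives no rate of convergence in $T$. The lower bound applies to every finite-precision network, but the matching classes are not standard networks. A particular architecture may need more parameters, even when augmentation is free.

## Appendix A. Theorems and Proofs

Replacing each $f$ by $|f-f^\star|$, we assume $f^\star=0$. Labels are then independent of inputs, and $\ell_T=|y-P^Tf(x)|$. We call examples with $y=1$ *positive* and the others *negative*. Integrals are against $\nu$ unless indicated.

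### A.1 The Augmentation Entropy (Section 3)

For $a\in[0,\infty)^{G^m}$ and $g\sim h_m$, let $\mathrm{Ent}(a)=\mathbb E[a_g\ln a_g]-\mathbb Ea_g\ln\mathbb Ea_g$. This function is nonnegative, continuous and homogeneous of degree one. For each $\beta>0$ there is $M$ such that, for all $a,a'$,

$$\mathrm{Ent}(a)\le\mathrm{Ent}(a')+\beta\,\mathbb Ea_g+M\,\mathbb E|a_g-a'_g|. \tag{2}$$

Indeed, by homogeneity we may take $a$ in the compact set $\{\mathbb Ea_g=1\}$. Uniform continuity handles $a'$ near $a$, and boundedness handles the rest.

For bounded $w\ge0$, define

$$\Phi_m(w)=\int\mathrm{Ent}\big((w(gz))_g\big)\,d\nu(z)=\int w\ln w-\int P^mw\,\ln P^mw.$$

If $w$ is the density of a variable $X$ independent of $g\sim h_m$, then $\Phi_m(w)=MI(g;gX)$. With counting measure on $V$, the same definition gives $\Phi_m(\mu)=H(h_m*\mu)-H(\mu)=MI(g;gv)$.

For a fingerprint, put $v_i=P^mu_i$, so that $\mathbb P(U=i\mid X_m)=v_i(X_m)$. Let $\imath=\ln\big(u_U(X_0)/v_U(X_m)\big)$, with negative part $\imath_-$. Then

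$$MI(U;X_0)-MI(U;X_m)=\sum_i\Phi_m(u_i)=\mathbb E\imath,\qquad \mathbb E\imath_-\le\mathbb Ee^{-\imath}\le1. \tag{3}$$

The level sets $A_{i\tau}=\{u_i>\tau\}$ satisfy $\sum_i\int_0^1\mathbf 1_{A_{i\tau}}d\tau=1$. A *random pair* is a uniform element $(i,\tau)$ of $\{1,\dots,r\}\times(0,1)$. Its level set contains any given point with probability $1/r$.

**Proof of Proposition 3.2.** We have $\Phi_{m+m'}(w)=\Phi_m(w)+\Phi_{m'}(P^mw)$, and $P^m$ maps $\sigma$-fingerprints to $|G|^m\sigma$-fingerprints. So $e_m$ and $d_m(V)$ are superadditive, and Fekete's lemma gives the first claim.

Given a finitely supported $\mu$ on $\Gamma$, partition $\mathcal X$ into sets $C_i$ of measure at most $\sigma/|\operatorname{supp}\mu|$. Then $u_i=\sum_\gamma\mu(\gamma)\mathbf 1_{\gamma C_i}$ is a $\sigma$-fingerprint. The function $u_i/\nu(C_i)$ is the density of $\gamma X$, for independent $\gamma\sim\mu$ and $X\sim\nu(\cdot\mid C_i)$. By data processing,

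$$\Phi_m(u_i)=\nu(C_i)\,MI(g;g\gamma X)\le\nu(C_i)\,MI(g;g\gamma).$$

Hence $e_m\le d_m(\Gamma)$. A point mass $\mu$ gives $d_m(\Gamma)\le H(h_m)\le m\ln|G|$. ∎

**Lemma A.1.** *Let $\nu$ be ergodic.*

*(a) If $\nu$ is not strongly ergodic, then $\kappa(\nu)=0$. Moreover, for all $m$ and $\sigma>0$ there is a finite partition into cells of measure at most $\sigma$ such that $\nu\{x:G^mx\text{ meets two cells}\}\le\sigma$.*

*(b) If $\nu$ is strongly ergodic, then $\kappa(\nu)>0$, and $\sup_{0\le f\le1}\|P^sf-\int f\|_1\to0$ as $s\to\infty$.*

*Proof.* (a) Take sets $A_j$ with $\partial A_j\to0$ and $\nu(A_j)\to a\in(0,1)$. Every weak $L^2$ limit point of $\mathbf 1_{A_j}$ is invariant, so it equals $a$. Thus $\nu(A_j\cap C)\to a\nu(C)$ for each $C$.

Refining a finite partition by $A_j$, with $j$ large, therefore shrinks the largest cell measure by a fixed factor. It adds an arbitrarily small set of points $x$ for which $G^mx$ meets two cells. Finitely many refinements give the partition. Its indicators satisfy $\sum_i\Phi_m(\mathbf 1_{C_i})\le\sigma m\ln|G|$, so $e_m=0$.

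(b) Suppose $e_1=0$. For each $\sigma$, take a $\sigma$-fingerprint with $\sum_i\Phi_1(u_i)\le\sigma$. The Pinsker and Jensen inequalities give $\sum_i\mathbb E_{g\sim h}\|u_i\circ g-Pu_i\|_1\le\sqrt{2\sigma}$. Since $G$ contains the identity,

$$\beta:=\sum_i\int_0^1\partial A_{i\tau}\,d\tau=\sum_i\sum_{g\in G}\|u_i\circ g-u_i\|_1=O(\sqrt\sigma).$$

Draw $r$ independent random pairs. The union of their level sets has expected measure at least $1-1/e$, so its measure is at least $1/4$ with probability above $1/2$. Their boundaries sum to at most $3\beta$ with probability at least $2/3$. Fix a draw with both properties. The first partial union $A$ of measure at least $1/4$ has $\nu(A)\le1/4+\sigma$ and $\partial A\le3\beta$. Letting $\sigma\to0$ contradicts strong ergodicity. Hence $\kappa(\nu)\ge e_1>0$.

For the second claim, fix $\zeta>0$. Strong ergodicity gives $M$ with $\nu(A)(1-\nu(A))\le\zeta+M\,\partial A$ for all $A$. Integrating over the level sets of $F=P^sf$ gives

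$$\Big\|F-\int F\Big\|_1\le\iint|F(x)-F(x')|\le2\zeta+2M\sum_{g\in G}\|F\circ g-F\|_1.$$

Finally, $\mathbb E_{g\sim h}\|F\circ g-F\|_2^2=2\langle f,P^{2s}(I-P)f\rangle$. This tends to 0 uniformly in $f$, because the spectrum of $P$ lies in $[-1+2h(\mathrm{id}),1]$. ∎

### A.2 The Size of Interpolators (Section 4)

In the next three lemmas, $\nu$ is ergodic, $\kappa=\kappa(\nu)$ and $0<\zeta<1$.

**Lemma A.2 (Small sets expand).** *For every real $\kappa'<\kappa$ and every $\zeta$, there is $\sigma>0$ with the following property. For all large $T$ there is an event $\mathcal G_T$, determined by $X_0,\dots,X_T$, such that $\mathbb P(\mathcal G_T)\ge1-\zeta$ and*

$$\mathbb P(X_0\in A,\ X_T\in B,\ \mathcal G_T)\le\zeta\,\nu(A)+e^{-\kappa'T}\nu(B)$$

*for all measurable $A,B$ with $\nu(B)\le\sigma$.*

*Proof.* Fix $\kappa'<\kappa_1<\kappa_2<\kappa$. Choose $m$, $\sigma_0>0$ and $\beta>0$ with $e_m(\sigma_0)-\beta>\kappa_2m$. Let $\mathcal W$ be the set of bounded $w\ge0$ with $\nu(w>0)\le\sigma_0$.

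*Step 1: a linear lower bound for $\Phi_m$.* With $M$ from (2), define on $L^1(\nu)$

$$N(f)=\inf\Big\{\sum_i\Phi_m(w_i)+M\Big\|f-\sum_iw_i\Big\|_1\Big\},$$

where the infimum is over finite families in $\mathcal W$. The functional $N$ is sublinear, and $0\le N(f)\le M\|f\|_1$.

Given such a family with sum $S$, let $u_i=w_i/S$ on $\{S>0\}$ and $u_i=0$ elsewhere. Complete these functions to a $\sigma_0$-fingerprint using indicators of small pieces of $\{S=0\}$, each paired with $w_i=0$. Then $\sum_i|u_i-w_i|=|1-S|$. Integrating (2) gives

$$e_m(\sigma_0)\le\sum_i\Phi_m(u_i)\le\sum_i\Phi_m(w_i)+\beta+M\|1-S\|_1.$$

So $N(1)>\kappa_2m$. The Hahn–Banach theorem gives a linear functional below $N$ that agrees with $N$ at the constant 1. It is represented by a function $\psi$ with

$$|\psi|\le M,\qquad\int\psi>\kappa_2m,\qquad\int\psi w\le\Phi_m(w)\quad\text{for all }w\in\mathcal W. \tag{4}$$

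*Step 2: a norm inequality.* For $\mathbb Ea_g=1$ and $|z_g|\le M$, consider

$$F(\theta)=\big(\mathbb E[a_g^{1-\theta}e^{\theta z_g}]\big)^{1/(1-\theta)},\qquad 0\le\theta\le\tfrac12.$$

We have $F(0)=1$ and $F'(0)=\mathbb E[a_gz_g]-\mathrm{Ent}(a)$. Also $|F''|\le2C$, for a constant $C$ depending only on $h,m,M$. This holds because the $a_g$ are bounded and the inner expectation is bounded away from zero.

By Taylor's theorem and homogeneity, for every $a\ge0$,

$$\big(\mathbb E[a_g^{1-\theta}e^{\theta z_g}]\big)^{1/(1-\theta)}\le(1+C\theta^2)\,\mathbb Ea_g+\theta\big(\mathbb E[a_gz_g]-\mathrm{Ent}(a)\big).$$

For $u\in\mathcal W$, put $w=u^{1/(1-\theta)}$, $a_g=w(gx)$ and $z_g=\psi(gx)$. Integrating over $x$ and using (4), we obtain

$$\|P^m(e^{\theta\psi}u)\|_{1/(1-\theta)}\le e^{C\theta^2}\|u\|_{1/(1-\theta)}. \tag{5}$$

Fix $\theta\in(0,1/2]$ with $C\theta\le\kappa_2-\kappa_1$.

*Step 3: iteration.* Let $K=\lfloor T/m\rfloor$ and

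$$\mathcal G_T=\Big\{\sum_{0\le j<K}\psi(X_{jm})\ge\kappa_2T\Big\}.$$

A function fixed by $P^m$ is invariant under $G^m\supseteq G$, so it is constant. The stationary chain $(X_{jm})_j$ is therefore ergodic, and $\mathbb P(\mathcal G_T)\to1$ by (4).

Set $\sigma=\zeta\sigma_0/2$ and $B_j=\{P^{T-jm}\mathbf 1_B\ge\zeta/2\}$. By Markov's inequality, $\nu(B_j)\le\sigma_0$. Consider the paths that start in $A$, end in $B$, and have $X_{jm}\notin B_j$ for some $j<K$. By the Markov property at the first such $j$, their probability is at most $\frac\zeta2\nu(A)$.

For the remaining paths, define $f_0=\mathbf 1_A$ and $f_{j+1}=P^m(e^{\theta\psi}\mathbf 1_{B_j}f_j)$. By (5) and Hölder's inequality, those in $\mathcal G_T$ have probability at most

$$e^{-\theta\kappa_2T}\langle f_K,P^{T-Km}\mathbf 1_B\rangle\le e^{-\theta\kappa_2T+C\theta^2K}\nu(A)^{1-\theta}\nu(B)^\theta\le\nu(A)^{1-\theta}\big(e^{-\kappa_1T}\nu(B)\big)^\theta.$$

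The last expression is at most $\frac\zeta2\nu(A)+(2/\zeta)^{1/\theta}e^{-\kappa_1T}\nu(B)$. Since $\kappa_1>\kappa'$, the lemma follows for large $T$. ∎

**Lemma A.3 (Augmented predictions are nearly constant).** *Let $0<\kappa'<\kappa$. For all large $T$ there is $\rho:\mathcal X\to[0,1]$ with $\int\rho\le\zeta$ such that every model $f$ satisfies*

$$\nu\Big(\Big|P^Tf-\int f\Big|>3\zeta+\rho\Big)\le e^{-\kappa'T}.$$

*Proof.* Apply Lemma A.2 with some $\kappa''\in(\kappa',\kappa)$ to get $\sigma$. Since $\kappa>0$, Lemma A.1 shows that $\nu$ is strongly ergodic. It then gives $s$, independent of $f$, such that $B=\{|P^sf-\int f|>\zeta\}$ has measure at most $\sigma$.

Put $\rho(x)=\mathbb P(\mathcal G_{T-s}^c\mid X_0=x)$. Then

$$\Big|P^Tf(x)-\int f\Big|\le\zeta+\rho(x)+\mathbb P(X_{T-s}\in B,\ \mathcal G_{T-s}\mid X_0=x).$$

On the set $A$ in the statement, the last term exceeds $2\zeta$. Lemma A.2 gives $2\zeta\nu(A)\le\zeta\nu(A)+e^{-\kappa''(T-s)}$, which proves the claim for large $T$. ∎

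**Lemma A.4 (Detectors).** *For all large $T$ and every $n$, there are sets $B_1,\dots,B_N$ and a measurable map $\pi:\mathcal X\to\{1,\dots,N\}$ with*

$$N\le ne^{(\kappa+\zeta)T},\qquad\nu(B_a)\le\zeta/n\ \text{ for all }a,\qquad\mathbb P(X_T\notin B_{\pi(X_0)})\le\zeta.$$

*Proof.* Fix a small $\beta>0$. Since $e_T(\sigma)\le\kappa T$, there is a $\sigma$-fingerprint with $\mathbb E\imath\le\kappa T+1$, where $m=T$ in (3). Choose $\sigma$ so that $|G|^T\sigma$ is below both $\zeta/(2n)$ and the threshold of Lemma A.2 for the parameters $(\kappa-\beta,\beta)$.

For real $t$, let $B^t_{i\tau}=\{v_i>e^{-t}\tau\}$. These sets have measure at most $|G|^T\sigma$, and $\sum_i\int_0^1\nu(B^t_{i\tau})\,d\tau\le e^t$. Moreover,

$$\imath\le t\ \text{ and }\ X_0\in A_{U\tau}\quad\Longrightarrow\quad X_T\in B^t_{U\tau}. \tag{6}$$

*Concentration.* For $t=(\kappa-2\beta)T$ and large $T$, (6) and Lemma A.2 give

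$$\mathbb P(\imath\le t)\le\beta+\sum_i\int_0^1\mathbb P(X_0\in A_{i\tau},\,X_T\in B^t_{i\tau},\,\mathcal G_T)\,d\tau\le2\beta+e^{-\beta T}\le3\beta.$$

By (3), $\mathbb E(\kappa T-\imath)_+\le(2+3\kappa)\beta T+1$. Our bound on $\mathbb E\imath$ then gives $\mathbb E(\imath-\kappa T)_+\le(2+3\kappa)\beta T+2$.

From now on let $t=(\kappa+\zeta/2)T$. If $\beta$ is small enough in terms of $\zeta$ and $\kappa$, Markov's inequality gives $\mathbb P(\imath>t)\le\zeta/8$ for large $T$.

*Rounding.* Let $\lambda=\lceil\ln(8/\zeta)\rceil$ and draw $\lambda r$ independent random pairs. Assign $x$ to the first pair with $x\in A_{i\tau}$. A point is unassigned with probability at most $\zeta/8$. Given that it is assigned, its index has law $(u_i(x))_i$.

Say that a path fails if $X_0$ is unassigned or $X_T$ misses the set $B^t_{i\tau}$ of the assigned pair. By (6), the failure probability has expectation at most $\zeta/4$ over the draw. The total measure of the drawn sets $B^t_{i\tau}$ has expectation at most $\lambda e^t$. Some draw therefore has failure probability at most $\zeta$ and total measure at most $2\lambda e^t$.

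Each drawn set has measure at most $\zeta/(2n)$. Group them greedily into batches of total measure at most $\zeta/n$, with all batches but the last exceeding $\zeta/(2n)$. Let $B_a$ be the union of batch $a$. Let $\pi(x)$ be the batch of the pair assigned to $x$, with $\pi(x)=1$ if $x$ is unassigned. Then $N\le1+4\lambda ne^t/\zeta\le ne^{(\kappa+\zeta)T}$ for large $T$. ∎

**Proof of Theorem 4.1.** The minimum defining $c$ is attained by weak compactness. Since $\kappa(x)\le\ln|G|$, the function $c$ is Lipschitz on $[0,\infty)$. Fix a small $\zeta>0$. Every law of large numbers below concerns variables in $[0,1]$, so it is uniform in $T$ by Hoeffding's inequality.

*Lower bound.* We may assume that some component has positive entropy. After relabelling, choose components $Z_1,\dots,Z_J$ and numbers $0<\kappa_j'<\kappa|_{Z_j}$ with $\int\kappa\le\sum_j\kappa_j'\nu(Z_j)+\zeta$.

Apply Lemma A.3 on each of these components. This gives a function $\rho$ with $\int\rho\le\zeta$, which does not depend on the model. For each model $f$ it also gives sets $A_j(f)\subseteq Z_j$ of measure at most $\nu(Z_j)e^{-\kappa'_jT}$. On $Z_j\setminus A_j(f)$, the function $P^Tf$ is within $3\zeta+\rho$ of a constant in $[0,1]$.

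Let $N_j(f)$ count the examples in $A_j(f)$. We have $\int\exp\big(T\sum_j\kappa'_j\mathbf 1_{A_j(f)}\big)\le2$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$,

$$T\sum_j\kappa_j'N_j(f)\le\ln|\Theta|+2n\qquad\text{for all }f\in\Theta. \tag{7}$$

With probability tending to 1, we also have $\frac1n\sum_i\rho(x_i)\le2\zeta$, and each $Z_j$ contains at least $n(\eta\nu(Z_j)-\zeta/J)$ examples of each label. Any constant prediction then has total loss at least this number on $Z_j$.

Fix $f\in\Theta$ and let $a_j=\min\{N_j(f)/n,\ \eta\nu(Z_j)\}$. The examples in $Z_j$ contribute at least

$$\eta\nu(Z_j)-a_j-\frac\zeta J-\frac1n\sum_{x_i\in Z_j}\big(3\zeta+\rho(x_i)\big)$$

to the average loss of $f$. Define $\phi=a_j/\nu(Z_j)$ on $Z_j$ for $1\le j\le J$, and $\phi=\eta$ elsewhere. Summing over $j$, the average loss is at least $\eta-\int\phi-6\zeta$.

If $f$ is an $\epsilon$-interpolator, then $\phi$ is feasible for $c(\epsilon+6\zeta)$. By (7),

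$$c(\epsilon+6\zeta)\le\int\kappa\phi\le\sum_j\kappa_j'a_j+\zeta\le\frac{\ln|\Theta|}{nT}+\frac2T+\zeta.$$

Letting $\zeta\to0$ proves the lower bound.

*Upper bound.* Take $5\zeta\le\epsilon$ and a minimizer $\phi$ for $c(\epsilon-5\zeta)$. Choose $J$ such that $Z_0,\dots,Z_J$ have total measure at least $1-\zeta$, and write $\kappa_j=\kappa|_{Z_j}$.

Apply Lemma A.4 on each $Z_j$ with $1\le j\le J$. Its conclusion also holds on $Z_0$, if $Z_0$ is not null: split $Z_0$ into $\lceil n/\zeta\rceil$ invariant sets of equal measure. Put

$$m_j=\Big\lfloor n\Big(\int_{Z_j}\phi-\frac{\zeta}{J+1}\Big)_+\Big\rfloor,\qquad\text{so that}\qquad\frac1n\sum_jm_j\ge\eta-\epsilon+3\zeta-o(1).$$

Let $\Theta$ consist of the indicators of all unions that use at most $m_j$ detectors from $Z_j$, for each $j$. With $z=e^{-(\kappa_j+\zeta)T}$, there are $N\le n/z$ detectors in $Z_j$, and

$$\sum_{i\le m_j}\binom Ni\le z^{-m_j}(1+z)^N\le z^{-m_j}e^n.$$

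Hence $\ln|\Theta|\le nT\big(c(\epsilon-5\zeta)+\zeta\big)+(J+1)n$.

With probability tending to 1, each $Z_j$ contains at least $m_j$ positive examples. Select the first $m_j$, and let $f$ be the indicator of the union of their detectors $B_{\pi(x_i)}$. Up to terms that vanish in probability, the average loss has three parts.

- Unselected positive examples contribute at most $\epsilon-3\zeta$.
- Selected examples contribute at most $\frac1n\sum_i\mathbb P_g(gx_i\notin B_{\pi(x_i)})$, summed over all examples in $Z_0\cup\dots\cup Z_J$. This is at most $\zeta$.
- Negative examples contribute at most $\zeta$. Indeed, given the labels, their inputs are independent of $f$, and $\int P^Tf=\int f\le\zeta$.

So $f$ is an $\epsilon$-interpolator with probability tending to 1. Letting $\zeta\to0$ completes the proof. ∎

**Proof of Corollary 4.2.** The class above contains the zero model, and $L(f)=\eta+(1-2\eta)\int f\ge\eta$. So $L^\star=\eta$. Each member has $\int f\le\zeta\le\epsilon/2$, which gives $\mathbb P(\ell_T\le\epsilon)\ge(1-\eta)/2\ge1/4$. Therefore

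$$\mathcal I_f(\eta-\epsilon)\le\sup_{\lambda>0}\big\{-\ln\mathbb Ee^{\lambda(\epsilon-\ell_T)}\big\}\le\ln4.\qquad∎$$

**Proof of Proposition 4.3.** For $g\sim h_T$, we have $-\frac1T\ln h_T(g)\to\mathfrak h$ in probability (Kaimanovich and Vershik, 1983). So there are sets $W\subseteq G^T$ with $h_T(W)\to1$ and $|W|\le e^{(\mathfrak h+o(1))T}$.

Partition $\mathcal X$ into $nT|W|$ cells $C_a$ of equal measure, and use the detectors $B_a=WC_a$. Select the detectors of the first $\lfloor(\eta-\epsilon+\zeta)n\rfloor$ positive examples, where $0<\zeta<\epsilon$. Each selected example has loss at most $1-h_T(W)$.

Any point lies in at most $|W|$ detectors, so it lies in a selected one with probability at most $1/T$. The loss on negative examples thus has expectation at most $1/T$. The average loss is at most $\epsilon-\zeta+o(1)$ in probability. Counting unions as above gives $\ln|\Theta|\le nT\big((\eta-\epsilon+\zeta)\mathfrak h+o(1)\big)$. Let $\zeta\to0$. ∎

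### A.3 When Augmentation Is Free (Section 5)

**Proof of Theorem 5.1.** Items 1 and 2 are equivalent by Lemma A.1. If $\epsilon<\eta\,\nu(\kappa>0)$, every feasible $\phi$ has positive integral over $\{\kappa>0\}$, so $c(\epsilon)>0$. By Theorem 4.1, item 3 therefore implies item 1.

Assume item 2 and let $\sigma=n^{-3}$. Split $Z_0$ into invariant cells of measure at most $\sigma$. Merge a tail of the components, of total measure at most $\sigma$, into one cell. Apply Lemma A.1(a) with $m=T$ on each remaining component. With probability $1-O(1/n)$, each set $G^Tx_i$ lies within one cell, and these $n$ cells are distinct.

Fix $\epsilon'<\epsilon$ and $R>H(\eta)-H(\epsilon')$. Draw $\lceil e^{nR}\rceil$ models that assign independent Bernoulli$\big(\frac{\eta-\epsilon'}{1-2\epsilon'}\big)$ values to the cells. On the event above, their augmented predictions are independent random codewords. By the random coding theorem for a binary source (Cover and Thomas, 2006, Chapter 10), one of them is within Hamming distance $\epsilon n$ of the labels with probability tending to 1. Averaging gives a fixed class with this property. Hence $\limsup_nb_T(n,\epsilon)\le H(\eta)-H(\epsilon)$.

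For the converse, fix the inputs and a model, and let $a_i=P^Tf(x_i)$. For every $\lambda>0$, the number of label vectors with $\sum_i|y_i-a_i|\le\epsilon n$ is at most

$$e^{\lambda\epsilon n}\prod_i\big(e^{-\lambda a_i}+e^{-\lambda(1-a_i)}\big)\le\big(e^{\lambda\epsilon}(1+e^{-\lambda})\big)^n.$$

The minimum over $\lambda$ is $e^{nH(\epsilon)}$. Each typical label vector has probability $e^{-nH(\eta)+o(n)}$. A successful class therefore needs $e^{n(H(\eta)-H(\epsilon))-o(n)}$ members. ∎

### A.4 White Noise and Shears (Section 6)

**Proof of Theorem 6.1.** *Upper bound.* Given $\mu$ on $V$, split $[0,1]$ into short intervals $J_i$ and let $u_i(x)=\sum_v\mu(v)\mathbf 1\{x_v\in J_i\}$. This is a $\sigma$-fingerprint if the intervals are short enough.

The function $u_i/|J_i|$ is the density of an image $X$ obtained by drawing $v\sim\mu$ and conditioning on $x_v\in J_i$. Given $(g,v)$, the law of $gX$ depends only on $gv$. So $MI(g;gX)\le MI(g;gv)$, and $e_m\le d_m(V)$.

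*Lower bound.* Let $q>2$, $s=2q-2$ and $\Pi f=\int f$. We also write $P$ for the walk on $V$. We prove three inequalities for operator norms:

$$\|P^m\|_{\ell^q(V)}^q\le e^{-d_m(V)+C/q}, \tag{8}$$

$$\|P^T-\Pi\|_{L^s(\nu)}^s\le C_s\|P^T\|_{\ell^q(V)}^q, \tag{9}$$

$$e_T\ge-s\ln\|P^T-\Pi\|_{L^s(\nu)}. \tag{10}$$

Here $C$ does not depend on $q$, and $C_s$ depends only on $s$. Taking $T=Km$ with $K\to\infty$ gives $\kappa(\nu)\ge(d_m(V)-C/q)/m$. Letting $q\to\infty$ and then $m\to\infty$ proves the theorem.

For (8), repeat Step 2 of Lemma A.2 with counting measure, finitely supported $u$, and the constant $\psi=d_m(V)$. The inequality $\sum_v\psi w(v)\le\Phi_m(w)$ holds by definition. Now (5) with $\theta=1/q$ gives (8), by positivity and duality.

For (9), realize each pixel as a function of its own Brownian motion $W^v$ on $[0,1]$, and let $\Gamma$ permute these motions. We use two standard facts (Revuz and Yor, 1999, Chapters IV and V). First, a mean-zero $f\in L^s$ has a representation $f=\sum_v\int_0^1\varphi_t(\omega,v)\,dW^v_t$. Second, put

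$$a(\omega,v)=\Big(\int_0^1\varphi_t(\omega,v)^2dt\Big)^{1/2},\qquad S(\omega)=\Big(\sum_va(\omega,v)^2\Big)^{1/2}.$$

By the Doob and Burkholder–Davis–Gundy inequalities, $\|f\|_s$ and $\|S\|_s$ agree up to factors depending only on $s$.

Write $Qa(\omega,v)=\mathbb E_{g\sim h_T}a(g\omega,gv)$. The integrand representing $P^Tf$ is $Q\varphi_t$. By Minkowski's inequality, its $L^2(dt)$ norm is at most $Qa$.

Set $\alpha=a^2/S^2$, with $\alpha=0$ where $S=0$, and set $\beta=(\alpha S^s)^{1/q}$. Then $a=\beta^{q/s}\alpha^{1-q/s}$ and $\sum_vQ\alpha\le1$. Hölder's inequality, first in $g$ and then in $v$, gives

$$\sum_v(Qa)^2\le\sum_v(Q\beta)^{2q/s}(Q\alpha)^{1-2/s}\le\Big(\sum_v(Q\beta)^q\Big)^{2/s}.$$

Let $B(v)=\|\beta(\cdot,v)\|_{L^q}$. Then $\|Q\beta(\cdot,v)\|_{L^q}\le P^TB(v)$ and $\sum_vB(v)^q=\mathbb ES^s$. Hence

$$\mathbb E\Big(\sum_v(Qa)^2\Big)^{s/2}\le\sum_v\big(P^TB(v)\big)^q\le\|P^T\|^q_{\ell^q(V)}\,\mathbb ES^s.$$

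Together with $\|I-\Pi\|\le2$, this proves (9).

For (10), let $w$ be a bounded density with $\nu(w>0)\le\sigma$, and let $w'=P^Tw$. By Jensen's inequality,

$$\Phi_T(w)=\mathbb E\Big[w(X_0)\ln\frac{w(X_0)}{w'(X_T)}\Big]\ge-s\ln\big\langle w^{1-1/s},P^T\big((w')^{1/s}\big)\big\rangle.$$

Since $\int w^{1-1/s}\le\sigma^{1/s}$ and $\int(w')^{1/s}\le1$, the inner product is at most $\sigma^{1/s}+\|P^T-\Pi\|_{L^s(\nu)}$. Apply this to each $u_i/\int u_i$, average over $i$, and let $\sigma\to0$. ∎

**Proof of Corollary 6.2.** The first claim follows from Proposition 3.2 and Theorem 6.1. By Theorem 5.1, it remains to show that $\kappa_\Gamma=0$ exactly when $\Gamma$ is amenable.

Reiter's criterion says that $\Gamma$ is amenable if and only if there are finitely supported distributions $\mu_j$ with $\|\mu_j\circ g-\mu_j\|_1\to0$ for every $g$. If $\kappa_\Gamma=0$, then $d_1(\Gamma)=0$, and Pinsker's inequality gives such a sequence. Conversely, apply (2) with $a_g=\mu_j(gv)$ and $a'_g=\mu_j(v)$, and sum over $v$. This gives $\Phi_m(\mu_j)\to0$ for each $m$. ∎

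**Proof of Theorem 6.3.** We use three known facts.

1. The two shears freely generate $\Gamma$ (Sanov, 1947).
2. If an action on $V$ has amenable stabilizers, then each finitely supported $\varphi:\Gamma\to\mathbb R$ has operator norm on $\ell^2(V)$ at most its operator norm on $\ell^2(\Gamma)$ (Bekka et al., 2008, Appendices F and G).
3. If $\varphi$ is supported on reduced words of length $j$, its operator norm on $\ell^2(\Gamma)$ is at most $(j+1)\|\varphi\|_2$ (Haagerup, 1979).

The action on $V=\mathbb Z^2\setminus\{0\}$ has abelian stabilizers and infinite orbits. So does the action on the nonconstant characters of the torus. The torus is therefore ergodic, and the bound in fact 3 holds both on $\ell^2(V)$ and on the mean-zero functions in $L^2(\nu)$. We write $\|\cdot\|_0$ for the operator norm on either space.

*The entropy.* Away from the identity, the word length $|g|$ rises with probability $3/5$ and falls with probability $1/5$ at each step. So $|g|/T\to2/5$ in probability under $h_T$. Given $|g|=j\ge1$, the word is uniform among $4\cdot3^{j-1}$ choices. It follows that $\kappa\le\mathfrak h=\frac25\ln3$.

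For the lower bound, let $\mathcal E=\{|g|\ge(\frac25-\zeta)T\}$ and $Qf(x)=\mathbb E_{g\sim h_T}[f(gx)\mathbf 1_{\mathcal E}]$. On $\mathcal E$ we have $h_T(g)\le3^{-(2/5-\zeta)T}$. Summing fact 3 over word lengths gives

$$\|Q\|_0\le(T+1)^2\,3^{-(1/5-\zeta/2)T}.$$

For any $\sigma$-fingerprint on the torus, separating the means gives

$$\mathbb E[e^{-\imath/2}\mathbf 1_{\mathcal E}]=\sum_i\langle\sqrt{u_i},Q\sqrt{v_i}\rangle\le\sum_i(\sqrt\sigma+\|Q\|_0)\int u_i=\sqrt\sigma+\|Q\|_0.$$

Take $\sigma=3^{-T}$. By Markov's inequality, $\mathbb P\big(\imath\le(\frac25-2\zeta)T\ln3\big)\to0$, uniformly over fingerprints. With (3), this proves $\kappa\ge\frac25\ln3$.

On $V$, use $\imath=\ln\big(\mu(v)/P^T\mu(gv)\big)$ with $v\sim\mu$. The same calculation, without the term $\sqrt\sigma$, gives $\kappa_V=\frac25\ln3$. Theorems 6.1 and 4.1 now give every claim except the case $\epsilon=0$.

*Zero loss, lower bound.* For a model $f$, let $A_y=\{x:f=y\text{ on }G^Tx\}$. No word of length $2T$ maps a point of $A_1$ into $A_0$, since the midpoint would receive both labels. Let $Q'$ average over these words. Then

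$$0=\langle\mathbf 1_{A_1},Q'\mathbf 1_{A_0}\rangle\ge\nu(A_0)\nu(A_1)-\|Q'\|_0\sqrt{\nu(A_0)\nu(A_1)}.$$

So $\nu(A_0)\nu(A_1)\le(2T+1)^29^{-T}$.

Zero loss requires $x_i\in A_{y_i}$ for all $i$. With probability tending to 1, each label occurs at least $(\eta-\zeta)n$ times. Given such labels, $f$ has zero loss with probability at most $\big((2T+1)^29^{-T}\big)^{(\eta-\zeta)n}$. A union bound over the class gives $\liminf b_T(n,0)/T\ge2\eta\ln3$.

*Zero loss, upper bound.* Let $m=|G^{2T}|\le2\cdot9^T$, and partition the torus into $n^3m$ cells of equal measure. With probability tending to 1, there are at most $(\eta+\zeta)n$ positive examples, and no cell containing one meets $G^{2T}x_j$ for a negative example $x_j$.

Draw a model by selecting each cell independently with probability $1/m$ and predicting 1 on $G^TS$, where $S$ is the union of the selected cells. It has zero loss if it selects every cell containing a positive example and none of the at most $nm$ cells meeting those sets $G^{2T}x_j$. This has probability at least $m^{-(\eta+\zeta)n}4^{-n}$.

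A class of $\lceil n4^nm^{(\eta+\zeta)n}\rceil$ independent draws therefore succeeds with probability tending to 1. By averaging, so does some fixed class. Letting $\zeta\to0$ gives $\limsup b_T(n,0)/T\le2\eta\ln3$. ∎
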